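# Sign Embedding Is the Optimal Black-Box Use of a Binary Pseudorandom Code in Latent Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Undetectable latent watermarks write a binary pseudorandom codeword into the signs of a Gaussian vector, possibly behind secret rotations. If the code corrects a fraction $\tau$ of errors, the watermark survives white noise of standard deviation below $\tan(\pi\tau)$. Recent defenses measure removal attacks against this baseline. We show that black-box use of the code cannot raise it. We model the code as an ideal oracle, and allow any stateless, polynomial-query scheme that is undetectable from polynomially many samples by unbounded distinguishers. At any fixed noise level above $\tan(\pi\tau)$, the detector of such a scheme has negligible advantage. If the scheme is sound, its watermark can also be removed, without detector queries, at any fixed per-coordinate distortion above $\sin(\pi\tau)$. Sign embedding behind a secret rotation attains both thresholds against passive adversaries. The proof rests on a new large-deviation form of Borell's noise stability inequality: however $n$ uniform bits are coupled to a standard Gaussian vector, a predictor that sees a noisy copy beats the error rate of signs by a constant only with probability $e^{-\Omega(n)}$.

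## I. Introduction

Images from latent diffusion models can be watermarked through the choice of their Gaussian starting point. Gunn, Zhao and Song [5] set its signs to a codeword of a pseudorandom error-correcting code (PRC) [4], which makes the watermark undetectable. Lee, Fang, Wang and Chang [2] observed that these signs are cheap to flip, and hid them with a secret rotation. Lee and Chang [1] recovered that rotation from a batch of detector queries. They then proposed a hybrid scheme in which the PRC carries a nonce, and the nonce selects a one-time rotation.

The guarantees in [1], [2] are relative: they compare an adversary with white noise. The absolute level is set by a relation that [1] uses to calibrate its attack, namely that noise of standard deviation $\tan(\pi\tau)$ flips a fraction $\tau$ of the signs. Rotations do not change this level.

The hybrid scheme suggests ways to raise it. The transformation could be nonlinear, a nonce could select among many embeddings, and the detector could submit many candidate words to the PRC decoder. We ask whether any such design gets more robustness out of the same code.

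Borell's inequality [9] shows that signs minimize the *expected* fraction of bit errors. This does not settle the question. A detector with polynomially many attempts needs each to succeed only with inverse-polynomial probability, and an embedding can correlate the errors arbitrarily. Hypercontractivity, the tool behind the PRC lower bound of [7], does control rare events. But it holds equally for correlated bits, where the error rate is lower than for Gaussian signs. At $\tau=1/4$, an argument using hypercontractivity alone cannot exclude any noise level below $\sqrt3$. We show that the threshold is $1$.

Our contributions are as follows.

1. **A large-deviation Borell inequality.** For any coupling of $n$ uniform bits with a standard Gaussian vector, predicting the bits through noise $\sigma$ with error rate at most $\arctan(\sigma)/\pi-\varepsilon$ has exponentially small probability, uniformly in the dimension (Theorem 1).
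2. **A lower bound for black-box schemes.** Relative to an ideal binary PRC of radius $\tau$, no stateless, polynomial-query, statistically undetectable watermark can be detected through fixed noise $\sigma>\tan(\pi\tau)$ (Theorem 2).
3. **Exact thresholds.** For sound schemes in this model, the optimal white-noise tolerance is $\tan(\pi\tau)$, and the optimal removal radius against passive adversaries is $\sin(\pi\tau)\sqrt d$ to leading order (Theorem 3).

## II. Background

### A. Sign Embedding

Write $\gamma_d=\mathcal N(0,I_d)$. Sign embedding maps $C\in\{\pm1\}^d$ to the vector with coordinates $C_i|G_i|$, where $G\sim\gamma_d$. If $C$ is uniform, the result has law $\gamma_d$. Adding $\mathcal N(0,\sigma^2I_d)$ noise flips its signs independently with probability $\arctan(\sigma)/\pi$.

### B. Notation

We write $d_H$ for Hamming distance, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $x_+=\max(x,0)$. Relative entropy $\mathrm{KL}$ and mutual information are in nats, and $H_2$ is binary entropy in bits. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set

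$$z(m)=\Phi^{-1}\big((1+m)/2\big),\qquad \psi(m)=2\varphi(z(m)),\qquad \psi(\pm1)=0 .$$

Since $\psi'=-z$, the function $\psi$ is concave on $[-1,1]$. The noise operator is $T_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}\,G)$.

### C. Gaussian Tools

**(F1) Level-one inequality.** If $G\sim\gamma_1$, and $C\in\{\pm1\}$ has mean $m$, then $\mathbb E[(C-m)G]\le\psi(m)$. Indeed, the left side is $2\,\mathbb E[G\,1_{C=1}]$, which is largest when $\{C=1\}$ is an upper tail of $G$.

**(F2) Transport inequality [12].** A random vector $V$ can be coupled with $G\sim\gamma_d$ so that $\mathbb E|V-G|^2\le2\,\mathrm{KL}(\mathrm{law}(V)\,\|\,\gamma_d)$.

**(F3) Hypercontractivity [11] and its reverse [10].** For $0<\rho<1$, we have $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$. For every set $E$ of positive measure,

$$\int\ln (T_\rho1_E)\,d\gamma_d\ge\frac{\ln\gamma_d(E)}{1-\rho^2}.$$

**(F4) Filtering [13].** Let $X$ and $h$ be random vectors with all moments finite, let $\mathcal F_0$ be a $\sigma$-field, and let $B$ be a Brownian motion independent of $(X,h,\mathcal F_0)$. Put $Y_s=sX+B_s$, and let $\mathcal F_s$ be generated by $\mathcal F_0$ and $(Y_r)_{r\le s}$. Then $W_s=Y_s-\int_0^s\mathbb E[X|\mathcal F_r]\,dr$ is an $(\mathcal F_s)$-Brownian motion, and

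$$d\,\mathbb E[h|\mathcal F_s]=\mathrm{Cov}(h,X|\mathcal F_s)\,dW_s .$$

The conditional law of $(X,h)$ depends on the observed path only through $Y_s$.

## III. Problem Setup

### A. The Ideal Code

The analysis in [1] uses two properties of its PRC: codewords look uniform, and decoding succeeds within a Hamming radius. We idealize this interface with a random table and approximate search, as in [8].

Fix $\tau\in(0,1/2)$ and $R>0$ with $\kappa_0:=1-H_2(\tau)-R>0$. An *address* is a triple $(n,k,r)$ with $k,r\in\{0,1\}^{\lfloor Rn/2\rfloor}$. Here $k$ is a code key, and $r$ holds the message and the encoder's coins. There are two oracles.

- $\mathsf{Enc}(n,k,r)$ is a uniform element of $\{\pm1\}^n$, drawn once and independently for each address.
- $\mathsf{Dec}(n,k,y)$ returns all $r$ with $d_H(\mathsf{Enc}(n,k,r),y)\le\tau n$.

For a secret uniform $k$, this code is pseudorandom against every algorithm making $\mathrm{poly}(n)$ queries, whatever its running time. Suppose $\tau<1/4$ and $2R<1-H_2(2\tau)$. Then, except with exponentially small probability, the codewords are more than $2\tau n$ apart, which gives the worst-case unique decoding assumed in [1]. Since $\mathsf{Enc}$ is a random oracle, it also supplies pseudorandom functions and matrices.

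### B. Schemes and Threat Model

A *black-box scheme* consists of stateless randomized oracle algorithms $\mathsf{KeyGen}$, $\mathsf{Sample}$ and $\mathsf{Decode}$. They output, respectively, a key $sk$, a latent in $\mathbb R^d$ and a verdict in $\{0,1\}$, where $\lambda\le d\le\mathrm{poly}(\lambda)$. For some $q=\mathrm{poly}(\lambda)$, the key has at most $q$ bits, and each algorithm makes at most $q$ queries, of lengths $n\le q$. Computation is otherwise unrestricted. All probabilities include the choice of the oracle.

- **IND1 (undetectability).** For every polynomial $N$, the joint law of $N$ samples under one key is within negligible total variation distance of $\gamma_d^{\otimes N}$.
- **Soundness.** The quantity $\sup_y\Pr[\mathsf{Decode}(sk,y)=1]$ is negligible.
- **REM1 (passive removal).** The adversary receives polynomially many samples and a fresh target $X$. It may make polynomially many queries to $\mathsf{Enc}$ and $\mathsf{Dec}$, but none to the detector. It wins with budget $t\sqrt d$ if it outputs a rejected $y$ with $|y-X|\le t\sqrt d$.

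A fully black-box proof of undetectability yields IND1 in this statistical form. Such a proof turns any distinguisher, efficient or not, into a polynomial-query attack on the code, and the ideal code admits no such attack.

## IV. Recovering Bits from a Noisy Latent

For a random pair $(X,C)\in\mathbb R^d\times\{\pm1\}^n$ and independent Brownian motions $B,B'$, define

$$Y_s=sX+B_s,\qquad Z_\eta=\eta C+B'_\eta .$$

Thus $Y_s/s$ is $X$ plus noise of variance $1/s$. For small $\eta$, the vector $Z_\eta$ is a weak hint about $C$. The proof of Theorem 1 uses four lemmas.

1. **Lemma 1 (Stable Level-One Inequality)** extends (F1) to nearly Gaussian vectors, with an error controlled by the correlations among the bits.
2. **Lemma 2 (Sign Potential)** gives a function whose mean is conserved when the bits are signs.
3. **Lemma 3 (A Weak Hint Does Not Beat Signs)** shows that Borell's bound approximately survives the hint.
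4. **Lemma 4 (A Weak Hint Finds Rare Successes)** shows that the hint turns a rare success into success on average.

We state the lemmas here and prove them in the Appendix.

**Lemma 1 (Stable Level-One Inequality).** *Let $(V,C)\in\mathbb R^d\times\{\pm1\}^n$ be a random pair with $D=\mathrm{KL}(\mathrm{law}(V)\|\gamma_d)<\infty$. Put $m=\mathbb EC$, $\Sigma=\mathrm{Cov}(C)$, $\Omega=\mathrm{Cov}(V)$ and $\Gamma=\mathrm{Cov}(C,V)$, with rows $\Gamma_i$. Then*

$$\sum_{i=1}^n\big(|\Gamma_i|^2-\psi(m_i)^2\big)_+\le\|\Sigma\|_F\big(4\sqrt D+2\|\Omega-I_d\|_F\big).$$

**Lemma 2 (Sign Potential).** *Let $S>0$ and $0<\xi\le1/2$. There is a $C^{1,2}$ function $U$ on $[0,S]\times(-1,1)$ such that*

$$U(S,m)\ge|m|,\qquad U(0,m)\le\tfrac2\pi\arctan\sqrt S+\xi+|m|,\qquad \partial_sU=-\frac{\psi(m)^2}{2(1+s)}\,\partial_m^2U,$$

*and $0\le\partial_m^2U\le1/\xi$ whenever $|m|\le1-\xi$.*

**Lemma 3 (A Weak Hint Does Not Beat Signs).** *Let $S>0$ and $0<\xi\le1/2$, and put*

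$$\Lambda=16(1+S)^2/\xi^4,\qquad \eta_1=\xi^2/2,\qquad \eta_0=\eta_1e^{-\Lambda}.$$

*Suppose that the laws of $X$ and $C$ have densities at most $e^{\delta n}$ with respect to $\gamma_d$ and the uniform law, respectively, where $\delta\le\eta_0/2$. Then some $\eta\in[\eta_0,\eta_1]$ satisfies*

$$\mathbb E\,\big\|\mathbb E[C\mid Y_S,Z_\eta]\big\|_1\le\big(\tfrac2\pi\arctan\sqrt S+4\xi\big)n .$$

**Lemma 4 (A Weak Hint Finds Rare Successes).** *Let $g:\mathbb R^d\to\{\pm1\}^n$ be measurable. Suppose that almost every value $(x,c)$ of $(X,C)$ satisfies*

$$\Pr_{G\sim\gamma_d}\big[\langle c,g(x+\sigma G)\rangle\ge\beta n\big]\ge e^{-\delta n}.\tag{1}$$

*Let $0<\xi<1$ and $S=1/((1-\xi)\sigma^2)$. Then for every $\eta>0$,*

$$\mathbb E\,\big\|\mathbb E[C\mid Y_S,Z_\eta]\big\|_1\ge\Big(\beta-\frac\xi2-\frac{\delta}{\xi^2\eta}\Big)n .$$

**Theorem 1.** *For all $\sigma>0$ and $0<\varepsilon<1/2$ there is $\kappa=\kappa(\sigma,\varepsilon)>0$ such that the following holds for all $d,n\ge1$. Let $X\sim\gamma_d$ and let $C$ be uniform on $\{\pm1\}^n$, with any joint law. Let $G\sim\gamma_d$ be independent of $(X,C)$. Then every measurable $g:\mathbb R^d\to\{\pm1\}^n$ satisfies*

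$$\Pr\Big[d_H\big(C,g(X+\sigma G)\big)\le\Big(\frac{\arctan\sigma}{\pi}-\varepsilon\Big)n\Big]\le2e^{-\kappa n}.$$

*Proof.* Put $\xi=\varepsilon/4$ and $S=1/((1-\xi)\sigma^2)$. Take $\eta_0$ from Lemma 3, and set $\kappa=\xi^3\eta_0$. With $\beta_0=\frac2\pi\arctan(1/\sigma)$, the event in the theorem is

$$\langle C,g(X+\sigma G)\rangle\ge\beta n,\qquad \beta=\beta_0+8\xi .$$

Suppose its probability exceeds $2e^{-\kappa n}$. Then the pairs $(x,c)$ that satisfy (1) with $\delta=\kappa$ have total probability at least $e^{-\kappa n}$. Condition $(X,C)$ on this set. Its marginals now have densities at most $e^{\kappa n}$, and $\kappa\le\eta_0/2$, so Lemmas 3 and 4 both apply.

For the $\eta$ given by Lemma 3, we have $\kappa/(\xi^2\eta)\le\xi$. Hence

$$\beta_0+8\xi-\tfrac32\xi\le\tfrac2\pi\arctan\sqrt S+4\xi .$$

The map $t\mapsto\arctan e^t$ is $\frac12$-Lipschitz, so

$$\tfrac2\pi\arctan\sqrt S\le\beta_0+\tfrac14\ln\tfrac1{1-\xi}\le\beta_0+\tfrac\xi2 .$$

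The last two displays give $6.5\,\xi\le4.5\,\xi$, a contradiction. ∎

**Remark 1 (Tightness and nonces).** Sign embedding shows that the constant $\arctan(\sigma)/\pi$ cannot be increased. Suppose the predictor also receives a nonce of $o(n)$ bits, chosen with full knowledge of $(X,C,G)$. A union bound over its values shows that the probability remains $e^{-\Omega(n)}$.

## V. Security Analysis

### A. Detection Under White Noise

The detector can learn a fresh codeword of the sampler in two ways. It can guess the address, or it can submit a nearby word to $\mathsf{Dec}$. This division follows [7], [8]. Theorem 1 handles the second way, and two standard lemmas handle the rest.

The *simulated oracle* with cutoff $n_0$ keeps a table that initially holds all entries of length at most $n_0$. It answers a new $\mathsf{Enc}$ query with a fresh uniform word, which it records. It answers $\mathsf{Dec}$ queries from the table alone.

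**Lemma 5 (Lazy Simulation).** *Run an experiment with at most $M'$ queries against the real and simulated oracles. Use the same coins, and read the fresh words from $\mathsf{Enc}$. The two transcripts differ with probability at most $M'2^{-\kappa_0n_0}$.*

**Lemma 6 (Address Guessing).** *Let $X\sim\gamma_d$. Let $W$ be an address or $\bot$, coupled to $X$ in any way, with $\Pr[W=w]\le\mu\le 1$ for every address $w$. Let $G\sim\gamma_d$ be independent of $(X,W)$, and put $\rho=(1+\sigma^2)^{-1/2}$. Then every measurable address-valued $g$ satisfies*

$$\Pr[g(X+\sigma G)=W]\le\mu^{(1-\rho^2)/4}.$$

**Theorem 2.** *Fix $\sigma>\tan(\pi\tau)$ and a black-box scheme satisfying IND1. Let $X\leftarrow\mathsf{Sample}(sk)$, and let $X_0,G\sim\gamma_d$ be independent of each other and of everything else. Then*

$$\big|\Pr[\mathsf{Decode}(sk,X+\sigma G)=1]-\Pr[\mathsf{Decode}(sk,X_0+\sigma G)=1]\big|\le\mathrm{negl}(\lambda).$$

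*Proof.* Fix $\alpha=\lambda^{-a}$ for an arbitrary constant $a>0$. We bound the difference by $9\alpha$ for large $\lambda$. Take $\kappa$ from Theorem 1 with $\varepsilon=\arctan(\sigma)/\pi-\tau$, and put

$$\mu=(\alpha/q^2)^{4/(1-\rho^2)},\qquad M=\lceil\mu^{-1}\ln(q/(\mu\alpha))\rceil .$$

Choose $n_0=O(\log\lambda)$ with $q(M+3)2^{-\kappa_0n_0}\le\alpha$ and $2q^3e^{-\kappa n_0}\le\alpha$.

Run $\mathsf{KeyGen}$, then $M$ practice runs of $\mathsf{Sample}$, and then a final run of $\mathsf{Sample}$. Do this against both oracles, coupled as in Lemma 5. Let $X$ and $\tilde X$ be the real and simulated final outputs. Let $K$ consist of the simulated key and table just before the final run. It takes at most $2^L$ values, for some $L=\mathrm{poly}(\lambda)$. The scheme is stateless, so the practice runs do not affect either probability in the theorem.

*Step 1: the sample is nearly Gaussian given $K$.* Let $\Delta(K)$ be the total variation distance between $\mathrm{law}(\tilde X|K)$ and $\gamma_d$. Choose sets $E_K$ with

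$$\Pr[\tilde X\in E_K\mid K]-\gamma_d(E_K)=\Delta(K).$$

Put $N=\lceil L/\alpha^2\rceil$. Consider the test that accepts $x_1,\dots,x_N$ with probability

$$\max_{K'}\Big(\frac1N\sum_{j=1}^N1[x_j\in E_{K'}]-\gamma_d(E_{K'})\Big)_+ .$$

On Gaussian samples, the sub-Gaussian maximal inequality bounds its acceptance probability by $\sqrt{L/N}\le\alpha$. On real samples, the term $K'=K$ and Lemma 5 give acceptance probability at least $\mathbb E\Delta(K)-\alpha$. By IND1, $\mathbb E\Delta(K)\le3\alpha$ for large $\lambda$.

A maximal coupling therefore gives $X^*\sim\gamma_d$, independent of $K$, with $\Pr[X^*\ne\tilde X]\le3\alpha$.

*Step 2: new addresses are unlikely, and new codewords are uniform.* Call an address *heavy* if, given the real oracle and key, a real run of $\mathsf{Sample}$ submits it to $\mathsf{Enc}$ with probability greater than $\mu$. There are at most $q/\mu$ heavy addresses. The real practice runs query all of them, except with probability $(q/\mu)e^{-\mu M}\le\alpha$.

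If the $j$th query of the real final run is an $\mathsf{Enc}$ query at an address that is not heavy, let $W_j$ be that address. Otherwise let $W_j=\bot$. The variable $K$ is determined by the oracle and the earlier coins, so $\Pr[W_j=w\mid K]\le\mu$ for every address $w$. Except with probability $2\alpha$, every address added to the table by the simulated final run is one of the $W_j$.

For $n_0<n\le q$, let $C_{j,n}$ be the answer to the $j$th query of the simulated final run if that query adds an entry of length $n$. Otherwise let $C_{j,n}$ be an independent uniform word. Given $K$, each $C_{j,n}$ is uniform on $\{\pm1\}^n$.

*Step 3: the detector misses the new entries.* Run $\mathsf{Decode}$ twice on $X^*+\sigma G$, with the simulated key and oracle. Both runs use the same coins, and both read fresh words from the same independent copy $\mathsf{Enc}'$ of $\mathsf{Enc}$. The *shared* run starts from the table after the final sample. The *split* run starts from the table in $K$.

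The runs agree until the split run submits a newly added address to $\mathsf{Enc}$, or submits to $\mathsf{Dec}$ a word within $\tau n$ of a newly added codeword. Fix $K$, the detector's coins and $\mathsf{Enc}'$. Each query of the split run is then a function of $X^*+\sigma G$. Apply Lemma 6 to each query and each $W_j$, and Theorem 1 to each query and each $C_{j,n}$. The runs differ with probability at most

$$2\alpha+q^2\mu^{(1-\rho^2)/4}+2q^3e^{-\kappa n_0}\le4\alpha .$$

By Step 1 and Lemma 5, the acceptance probability of the shared run is within $4\alpha$ of $\Pr[\mathsf{Decode}(sk,X+\sigma G)=1]$. Since $X^*$ is Gaussian and independent of $K$, the split run is exactly the simulated experiment on input $X_0+\sigma G$. By Lemma 5, its acceptance probability is within $\alpha$ of the real one. The errors total $9\alpha$. ∎

### B. Exact Thresholds

Consider the following instance of the boundary-hiding scheme of [2].

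- $\mathsf{KeyGen}$ draws a code key $k$ and a Haar orthogonal matrix. It rounds the matrix to the nearest point $A$ of a fixed $(1/d)$-net of the orthogonal group in operator norm. This takes $O(d^2\log d)$ bits.
- $\mathsf{Sample}$ draws a uniform $r$, sign-embeds $\mathsf{Enc}(d,k,r)$, and multiplies the resulting row vector by $A$.
- $\mathsf{Decode}$ accepts $y$ if $\mathsf{Dec}(d,k,\mathrm{sign}(yA^\top))$ is nonempty.

**Theorem 3.** *Let $\sigma,t>0$ be constants. Each rejection or survival claim below holds except with negligible probability.*

*(a) Let a black-box scheme be sound and satisfy IND1. If $\sigma>\tan(\pi\tau)$, it rejects $X+\sigma G$. If $t>\sin(\pi\tau)$, an adversary that sees only the target and makes no queries wins with budget $t\sqrt d$.*

*(b) The scheme above is sound and satisfies IND1. It survives white noise if $\sigma<\tan(\pi\tau)$. It survives every REM1 adversary with budget $t\sqrt d$ if $t<\sin(\pi\tau)$.*

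*Proof.* (a) The first claim follows from Theorem 2 and soundness. For the second, choose $\sigma>\tan(\pi\tau)$ with $\sigma/\sqrt{1+\sigma^2}<t$, and output

$$y=(X+\sigma G)/(1+\sigma^2).$$

Apply Theorem 2 to the detector preceded by this scaling. Together with soundness, it shows that $y$ is rejected. By IND1, the law of $y-X$ is negligibly close to $\mathcal N(0,\frac{\sigma^2}{1+\sigma^2}I_d)$, so $|y-X|\le t\sqrt d$ except with negligible probability.

(b) This is the argument of [2]. A fixed input is accepted with probability at most $2^{-\kappa_0d}$, which gives soundness. Replace the sampler's codewords by independent uniform words. The real and modified experiments can be coupled to agree unless some $r$ repeats or the adversary queries the key $k$, and both events are negligible. In the modified experiment, the samples are independent Gaussians, and the adversary's view is independent of $A$. This gives IND1.

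Under either attack, the pair $(X,y)$ is then independent of $A$. Except with probability $e^{-\Omega(d)}$, its angle $\theta$ is at most a constant smaller than $\pi\tau$.

Fix a small $\zeta>0$. Use the Gram–Schmidt construction of Haar measure from independent Gaussian vectors $G_1,G_2,\dots$. Except with probability $e^{-\Omega(d)}$, the unit vectors along $XA^\top$ and $yA^\top$ lie within $\zeta$ of

$$G_1/\sqrt d\qquad\text{and}\qquad(G_1\cos\theta+G_2\sin\theta)/\sqrt d .$$

The coordinates of these two vectors differ in sign independently with probability $\theta/\pi$. A perturbation of norm $\zeta$ moves at most $\zeta d$ coordinates by more than $\sqrt{\zeta/d}$. Except with probability $e^{-\Omega(d)}$, only $O(\sqrt\zeta)\,d$ coordinates are that close to zero. For small enough $\zeta$, at most $\tau d$ signs differ, and the detector accepts. ∎

## VI. Discussion

### A. Consequences for Existing Schemes

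The hybrid scheme of [1] uses a PRC of radius $\tau_1$ and a detection threshold $\tau_2$, which may be taken to be $\tau_1-o(1)$. It then tolerates every fixed noise level below $\tan(\pi\tau_1)$. By Theorem 2, no black-box change to its embedding, transformations, nonce or detector improves this level.

The two budgets in Theorem 3 differ by the factor $1/\cos(\pi\tau)$, a geometric gap already noted in [3]. The hybrid detector is scale invariant, so rescaled noise removes its watermark with budget $t\sqrt d$ for any $t>\sin(\pi\tau_2)$. The factor $\sqrt2$ stated in [1] therefore cannot hold for $\ell_2$ budgets when $\tau_2>1/4$. None of our proofs uses the theorems of [1].

Lee and Chang [3] later obtained robustness under adaptive detector access, up to any angle below $\min(\pi\tau,\arccos(1/\sqrt3))$. Our attack needs only an angle arbitrarily close to $\pi\tau$. So the first term is unavoidable in our model, even against adversaries with no detector access.

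### B. Limitations

The results are asymptotic. The proof gives $\kappa=\exp(-O_\sigma(\varepsilon^{-4}))$, which says nothing useful at $d=16{,}384$. Sign embedding shows that $\kappa$ can be at most $O_\sigma(\varepsilon^2)$ for small $\varepsilon$, and we leave the true order open.

Theorem 2 concerns black-box use of a binary code with a given radius. It does not cover stateful schemes or decoders that exploit the code's structure, such as belief propagation on soft inputs. One can also choose a code with a larger radius: zero-bit PRCs approach $\tau=1/2$ [6].

## VII. Related Works

### A. Black-Box Limits for Pseudorandom Codes

Garg, Gunn and Wang [7] proved that random oracles give no PRC tolerating a constant error rate. Lemma 6 is the Gaussian form of their Lemma 2, and a related bound appears in [19].

The closest work is by Wang, Wang, Yu and Zheng [8], who find black-box thresholds for edit errors, building on an oracle of Wang and Wang. They reduce a separation to two estimates, one for guessing addresses and one for approximating codewords. The proof of Theorem 2 adapts their reduction, including the shared and split runs, to Gaussian latents. For their edit channel, no constant correlation with the codeword survives. Under white noise a constant correlation does survive, and Theorem 1 determines its exact value.

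### B. Gaussian Noise Stability

Borell [9] proved the bound on the expected error. Mossel and Neeman [14] and Eldan [15] gave new proofs and stability versions. Following a conditional mean with the level-one inequality is Eldan's method [15].

Reducing correlations by a weak observation is known as pinning [16], and the Gaussian version we use appears in [17]. Liu, van Handel and Verdú [18] used reverse hypercontractivity to prove strong converses, which is the idea behind the first step of Lemma 4. To our knowledge, Lemmas 1 and 3 and Theorem 1 are new.

## VIII. Conclusion

Borell's error rate holds except with exponentially small probability, for every way of coupling uniform bits to a Gaussian vector. In the ideal-code model, a binary PRC of radius $\tau$ therefore yields white-noise tolerance $\tan(\pi\tau)$ and passive removal radius $\sin(\pi\tau)\sqrt d$, and asymptotically no more.

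## Appendix: Deferred Proofs

### A. Proof of Lemma 1

Let $J$ be the set of indices with a positive summand, and let $P$ be the coordinate projection onto $J$. Let $Q$ be the spectral projection of $\Omega$ onto eigenvalues at most $2$, and put $Q'=I_d-Q$ and $H=P\Gamma Q$. Then

$$\sum_{i\in J}|\Gamma_i|^2\le\|H\|_F^2+\|\Gamma Q'\|_F^2.\tag{2}$$

*Directions of large variance.* Let $(a,b)$ be a pair of centered random vectors, and let $(\tilde a,\tilde b)$ be an independent copy. By Cauchy–Schwarz,

$$\|\mathrm{Cov}(a,b)\|_F^2=\mathbb E\big[\langle a,\tilde a\rangle\langle b,\tilde b\rangle\big]\le\|\mathrm{Cov}(a)\|_F\|\mathrm{Cov}(b)\|_F .$$

Since $x\le2(x-1)$ for $x\ge2$, it follows that

$$\|\Gamma Q'\|_F^2\le\|\Sigma\|_F\|Q'\Omega Q'\|_F\le2\|\Sigma\|_F\|\Omega-I_d\|_F.\tag{3}$$

*Directions of bounded variance.* For $w\in\mathbb R^n$ and a unit vector $v\in\mathbb R^d$,

$$(w^\top Hv)^2=\mathrm{Cov}\big(\langle Pw,C\rangle,\langle Qv,V\rangle\big)^2\le2\,w^\top P\Sigma Pw .$$

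Hence $HH^\top\preceq2P\Sigma P$, and

$$\mathbb E|H^\top(C-m)|^2=\mathrm{Tr}(\Sigma HH^\top)\le2\|P\Sigma P\|_F^2\le2\|\Sigma\|_F^2 .$$

By (F2), we may extend the probability space by $G\sim\gamma_d$ with $\mathbb E|V-G|^2\le2D$. Using (F1) and Cauchy–Schwarz,

$$\begin{aligned}\|H\|_F^2=\mathrm{Tr}(H^\top\Gamma)&=\sum_{i\in J}\mathbb E\big[(C_i-m_i)\langle H_i,G\rangle\big]+\mathbb E\langle H^\top(C-m),V-G\rangle\\&\le\sum_{i\in J}|H_i|\,\psi(m_i)+2\|\Sigma\|_F\sqrt D .\end{aligned}$$

Since $|H_i|\psi(m_i)\le\frac12|H_i|^2+\frac12\psi(m_i)^2$, we obtain

$$\|H\|_F^2\le\sum_{i\in J}\psi(m_i)^2+4\|\Sigma\|_F\sqrt D .$$

Combining this with (2) and (3) proves the lemma. ∎

### B. Proof of Lemma 2

Put $S'=S+\xi^2(1+S)$ and $b=b(s)=\sqrt{(1+s)/(S'-s)}$. On $[0,S]$ we have $b\le1/\xi$ and $b'=b(1+b^2)/(2(1+s))$. With $z=z(m)$, define

$$U(s,m)=|m|+\frac2\pi\int_b^\infty\frac{e^{-(1+v^2)z^2/2}}{1+v^2}\,dv .$$

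Clearly $U\ge|m|$. For $m>0$, differentiating with $z'=1/(2\varphi(z))$ gives

$$\partial_mU=1-2(1-\Phi(bz))=2\Phi(bz)-1 .$$

The function $U$ is even and continuous in $m$, so this formula holds on all of $(-1,1)$. Therefore

$$\partial_m^2U=\frac{b\,\varphi(bz)}{\varphi(z)},\qquad \partial_sU=-\frac{b\,e^{-(1+b^2)z^2/2}}{\pi(1+s)}=-\frac{\psi(m)^2}{2(1+s)}\,\partial_m^2U .$$

If $b\ge1$, then $\partial_m^2U\le b\le1/\xi$. If $b<1$, then $\partial_m^2U\le\psi(0)/\psi(m)$. For $|m|\le1-\xi$, concavity gives $\psi(m)\ge\xi\psi(0)$, so the bound is again $1/\xi$.

Finally, $|\partial_mU|\le1$ and $U(0,0)=\frac2\pi\arctan\sqrt{S'}$. We have $\sqrt{S'}\le\sqrt S+\xi\sqrt{1+S}$, and the slope of $\arctan$ beyond $\sqrt S$ is at most $1/(1+S)$. Thus $U(0,0)\le\frac2\pi\arctan\sqrt S+\xi$. ∎

### C. Proof of Lemma 3

*Step 1: choosing the hint.* Let $\Sigma_{s,\eta}=\mathrm{Cov}(C\mid Y_s,Z_\eta)$. Fix $s$, and apply (F4) to the observation $Z$. The process $\eta\mapsto\mathbb E[C\mid Y_s,Z_\eta]$ is a martingale in $[-1,1]^n$ with diffusion coefficient $\Sigma_{s,\eta}$. By the Itô isometry,

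$$\int_0^\infty\mathbb E\|\Sigma_{s,\eta}\|_F^2\,d\eta\le n .$$

Integrate over $s\in[0,S]$. Since $\int_{\eta_0}^{\eta_1}d\eta/\eta=\Lambda$, some $\eta\in[\eta_0,\eta_1]$ satisfies

$$\int_0^S\mathbb E\|\Sigma_{s,\eta}\|_F^2\,ds\le\frac{Sn}{\eta\Lambda}.\tag{4}$$

Fix this $\eta$. Let $\mathcal F_s$ be generated by $Z_\eta$ and $(Y_r)_{r\le s}$, and let $W$ be the Brownian motion from (F4). Put

$$V_s=\sqrt{1+s}\,\Big(X-\frac{Y_s}{1+s}\Big).$$

Let $m_s,\Gamma_s,\Omega_s,D_s$ be the quantities of Lemma 1 for the conditional law of $(V_s,C)$ given $\mathcal F_s$. The covariance of $C$ under this law is $\Sigma_{s,\eta}$.

*Step 2: entropy bounds.* The capacity bound for the Gaussian channel gives $I(C;Z_\eta)\le\eta n/2$. Since $Z_\eta$ depends on $(X,C,Y_s)$ only through $C$, we also have $I(X;Z_\eta\mid Y_s)\le\eta n/2$.

If $X$ had law $\gamma_d$, then $V_s$ would be standard Gaussian given $Y_s$. The chain rule for relative entropy therefore gives

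$$\mathbb ED_s\le I(X;Z_\eta\mid Y_s)+\mathrm{KL}(\mathrm{law}(X)\|\gamma_d)\le\eta n/2+\delta n\le\eta n.\tag{5}$$

In the same way, the expected relative entropy of $\mathrm{law}(C|Z_\eta)$ from the uniform law is at most $\eta n$. This relative entropy dominates the sum of those of the coordinates, so Pinsker's inequality gives $\mathbb E|m_0|^2\le2\eta n$. Hence

$$\mathbb E\|m_0\|_1\le\sqrt{2\eta}\,n\le\xi n.\tag{6}$$

*Step 3: the covariance of the latent.* Let

$$u_s=(1+s)\,\mathbb E[X|\mathcal F_s]-Y_s=\sqrt{1+s}\;\mathbb E[V_s|\mathcal F_s].$$

By (F4), $du_s=(\Omega_s-I_d)\,dW_s$, and $u$ is a square-integrable martingale. By (F2), $|\mathbb E[V_S|\mathcal F_S]|^2\le2D_S$. With (5), this yields

$$\int_0^S\mathbb E\|\Omega_s-I_d\|_F^2\,ds\le\mathbb E|u_S|^2\le2(1+S)\eta n.\tag{7}$$

Put $e_s=\sum_i\big(|\Gamma_{s,i}|^2-\psi(m_{s,i})^2\big)_+$. Apply Lemma 1, and then Cauchy–Schwarz with (4), (5) and (7). The factors of $\eta$ cancel:

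$$\int_0^S\mathbb Ee_s\,ds\le\sqrt{\frac{Sn}{\eta\Lambda}}\Big(4\sqrt{S\eta n}+2\sqrt{2(1+S)\eta n}\Big)\le\frac{7(1+S)n}{\sqrt\Lambda}\le2\xi^2n.\tag{8}$$

*Step 4: comparison with signs.* By (F4), $dm_s=(1+s)^{-1/2}\,\Gamma_s\,dW_s$. By Itô's formula and Lemma 2, the process $U(s,(1-\xi)m_{s,i})$ has drift

$$\frac{\partial_m^2U}{2(1+s)}\Big[(1-\xi)^2|\Gamma_{s,i}|^2-\psi\big((1-\xi)m_{s,i}\big)^2\Big].$$

Concavity gives $\psi((1-\xi)m)\ge(1-\xi)\psi(m)$. The drifts therefore sum to at most $e_s/(2\xi)$. The stochastic integrals have mean zero, because $\partial_mU$ and $m_s$ are bounded. By Lemma 2, (6) and (8),

$$\begin{aligned}(1-\xi)\,\mathbb E\|m_S\|_1&\le\big(\tfrac2\pi\arctan\sqrt S+\xi\big)n+\mathbb E\|m_0\|_1+\frac1{2\xi}\int_0^S\mathbb Ee_s\,ds\\&\le\big(\tfrac2\pi\arctan\sqrt S+3\xi\big)n .\end{aligned}$$

Since $\|m_S\|_1\le n$, the lemma follows. ∎

### D. Proof of Lemma 4

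Write $Y_S/S=X+\sigma\sqrt{1-\xi}\,G_1$ and $Z_\eta=\eta C+\sqrt\eta\,G'$. Here $G_1$ and $G'$ are standard Gaussian vectors, independent of each other and of $(X,C)$.

Given $Y_S$, let $\nu$ be the law of $g(Y_S/S+\sigma\sqrt\xi\,G_2)$ for a fresh $G_2\sim\gamma_d$. This is a distribution of candidate words that depends only on $Y_S$. Let $p=\nu\{v:\langle C,v\rangle\ge\beta n\}$.

Given $(X,C)=(x,c)$, we have $p=T_{\sqrt{1-\xi}}1_E(G_1)$, where $E$ is the set of noise vectors in (1). Thus $p>0$, and (F3) gives

$$\mathbb E\ln(1/p)\le\delta n/\xi.\tag{9}$$

For a distribution $\nu'$ on $\{\pm1\}^n$, define

$$F(\nu')=\xi\int\langle Z_\eta,v\rangle\,d\nu'(v)-\mathrm{KL}(\nu'\|\nu).$$

By the Gibbs variational principle, $F$ is maximized by $\hat\nu(v)\propto\nu(v)e^{\xi\langle Z_\eta,v\rangle}$, which depends only on $(Y_S,Z_\eta)$.

Let $\nu^+$ be $\nu$ conditioned on $\langle C,v\rangle\ge\beta n$. It is independent of $G'$, and $\mathrm{KL}(\nu^+\|\nu)=\ln(1/p)$. By (9),

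$$\mathbb EF(\hat\nu)\ge\mathbb EF(\nu^+)\ge\xi\eta\beta n-\delta n/\xi .$$

Applying the variational principle to the noise term alone gives

$$F(\hat\nu)\le\xi\eta\int\langle C,v\rangle\,d\hat\nu(v)+\ln\int e^{\xi\sqrt\eta\,\langle G',v\rangle}\,d\nu(v).$$

Since $\nu$ is independent of $G'$, Jensen's inequality bounds the mean of the last term by $\xi^2\eta n/2$. Combining the two displays,

$$\mathbb E\int\langle C,v\rangle\,d\hat\nu(v)\ge\Big(\beta-\frac\xi2-\frac\delta{\xi^2\eta}\Big)n .$$

The measure $\hat\nu$ is a function of $(Y_S,Z_\eta)$, so we may replace $C$ on the left by $\mathbb E[C\mid Y_S,Z_\eta]$. The left side is then at most $\mathbb E\|\mathbb E[C\mid Y_S,Z_\eta]\|_1$. ∎

### E. Proof of Lemma 5

The transcripts agree until a $\mathsf{Dec}$ query of some length $n>n_0$ lies within $\tau n$ of an unrecorded entry. In the simulated execution, the unrecorded entries are uniform and independent of the transcript so far. There are at most $2^{Rn}$ of length $n$, and each is that close with probability at most $2^{-(1-H_2(\tau))n}$. A union bound over the queries finishes the proof. ∎

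### F. Proof of Lemma 6

The vector $Y=\rho(X+\sigma G)$ is standard Gaussian and $\rho$-correlated with $X$. Put $f_w(x)=\Pr[W=w\mid X=x]$ and $p_w=\Pr[W=w]$. The sets $E_w=\{y:g(y/\rho)=w\}$ are disjoint. By Cauchy–Schwarz, (F3) and $0\le f_w\le1$,

$$\Pr[g(X+\sigma G)=W]=\sum_w\int_{E_w}T_\rho f_w\,d\gamma_d\le\Big(\sum_w\|T_\rho f_w\|_2^2\Big)^{1/2}\le\Big(\sum_wp_w^{2/(1+\rho^2)}\Big)^{1/2}.$$

Since $p_w\le\mu$ and $\sum_wp_w\le1$, this is at most $\mu^{(1-\rho^2)/(2(1+\rho^2))}\le\mu^{(1-\rho^2)/4}$. ∎
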